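# MAXIMUM ENTROPY IN LAYERED MIXING MODELS: A COUNTEREXAMPLE AND A SHORT PROOF OF WHAT REMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In linear blind source separation with centred sources, the Maximum Entropy (ME) method changes a separating matrix only by scaling. Theis and Lang stated an extension of this fact to mixtures produced by layered neural networks.

That theorem cannot be proved at full strength, because it is false. We give a counterexample with two symmetric sources and two tanh layers, in which ME leaves the exact inverse of the mixture in a non-scaling direction.

From one gradient formula we then derive what remains true for square networks, under a mild integrability condition. The statement holds in the output layer if the signals entering the output activations are centred. It holds in every layer, up to an error quadratic in the source amplitude, if the activations are $C^3$ and vanish at zero. For odd sigmoidal activations, it holds exactly for all symmetric sources if and only if every weight matrix after the first is a scaled permutation, in which case the mixture is linear.

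## 1. INTRODUCTION

Blind source separation (BSS) seeks to recover independent signals from an unknown mixture of them. Minimal Mutual Information (MMI), advocated by Comon [1], measures the dependence of the outputs directly. Maximum Entropy (ME), due to Bell and Sejnowski [2], maximizes the entropy of the outputs after a fixed squashing function. The two criteria agree when the squashing functions are the distribution functions of the outputs [2], [3]. In general they differ.

For linear mixtures, Yang and Amari [4] showed that the difference is harmless to first order: if the sources are centred, ME introduces no cross-talk at a separating matrix. The shortest proof we know writes the entropy as a log-likelihood and factors the off-diagonal entries of its relative gradient by independence. See Cardoso [5], Cardoso and Laheld [6], and the recent account by Forré [7, Section 7.4].

Theis and Lang [8, Theorem 3.2] asserted the same conclusion for all layers of a multilayer network, on the basis of an expansion of the output density. A journal article [9] announces a result of the same kind. We have seen only its abstract, so our comments refer to [8]. Other work suggests caution. Taleb and Jutten [10] observed that post-nonlinear separation needs more accurate score functions than linear separation, and Almeida [11] learns the output nonlinearities instead of fixing them. However, we know of no earlier counterexample to [8].

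In this paper we disprove the theorem of [8] and give short proofs of corrected versions. The tools are not new. Lemma 4.1 is the entropy gradient of [2] in the relative coordinates of [6], which Gresele et al. [12] also use for multilayer networks. Part (b) of our theorem is the classical linear argument applied to one layer. Our contribution consists of the counterexample, the small-signal estimate, and the classification of the sigmoidal networks for which the conclusion survives.

## 2. THE MODEL

A square network with $n$ layers and weights $W=(W^{(1)},\dots,W^{(n)})$, $W^{(\nu)}\in\mathrm{Gl}(N)$, computes
$$F_W=g^{(n)}\circ W^{(n)}\circ\dots\circ g^{(1)}\circ W^{(1)}.$$
Each $g^{(\nu)}$ acts componentwise by **activation functions** $g_i^{(\nu)}\in C^2(\mathbb R)$ with nowhere vanishing derivative. Thus $F_W$ is a diffeomorphism from $\mathbb R^N$ onto an open set.

Fix **true weights** $V$. The **source vector** $S$ has independent components and takes values in $F_V(\mathbb R^N)$. The **mixed vector** is $X=F_V^{-1}(S)$. This is the model of [8], with the $V^{(\nu)}$ being the inverses of the mixing matrices. We call $S$ **symmetric** if each $S_i$ has the same law as $-S_i$.

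To differentiate under expectations, we assume throughout:

**(R)** $X$ has a density with finite entropy. Moreover, either $X$ is bounded, or $E|X|<\infty$ and $g'$ and $g''/g'$ are bounded for every activation function $g$.

The second alternative covers tanh, arctan and the logistic function.

Let $Z=F_W(X)$ be the output and $Y^{(\nu)}$ the vector entering $g^{(\nu)}$. Write $T_\nu$ for the rest of the network, so that $Z=T_\nu(Y^{(\nu)})$:
$$T_n=g^{(n)},\qquad T_\nu=T_{\nu+1}\circ W^{(\nu+1)}\circ g^{(\nu)}.\tag{1}$$
Put $\Phi_\nu=\log|\det DT_\nu|$. By the chain rule,
$$\Phi_\nu(y)=\text{const}+\sum_{\lambda\ge\nu}\sum_i\log\big|(g_i^{(\lambda)})'(y_i^{(\lambda)})\big|,\tag{2}$$
where $y^{(\nu)}=y$ and $y^{(\lambda+1)}=W^{(\lambda+1)}g^{(\lambda)}(y^{(\lambda)})$.

As in [8], we perturb $W^{(\nu)}$ to $(I+B)W^{(\nu)}$. The **relative gradient** of the output entropy in layer $\nu$ is the matrix
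$$G^{(\nu)}_{ij}=\frac{\partial H(Z)}{\partial B_{ij}}\Big|_{B=0}.$$
An **ME step** of small size $\eta>0$ replaces each $W^{(\nu)}$ by $(I+\eta G^{(\nu)})W^{(\nu)}$. It merely rescales layer $\nu$ exactly when $G^{(\nu)}$ is diagonal.

## 3. THE MAIN THEOREM

**Definition 3.1.** A matrix is **monomial** if it is the product of an invertible diagonal matrix and a permutation matrix. Weights $W$ form a **scaled solution** if $W^{(\nu)}=M^{(\nu)}V^{(\nu)}$ with monomial $M^{(\nu)}$ for all $\nu$. They are **separating** if $F_W(X)$ has independent components.

The network is **sigmoidal** if each activation function $g$ is odd and satisfies $0<g'(t)\le g'(0)$, the last inequality being strict for $t\ne0$ in the layers $\nu<n$.

According to [8, Theorem 3.2], if $E(S)=0$, then separating scaled solutions are local extrema of the entropy, in the sense that ME takes them to scaled solutions. Section 4 of [8] makes this precise as follows:

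**(D)** *At every separating scaled solution, all the matrices $G^{(\nu)}$ are diagonal.*

**Theorem 3.2.** *In the model of Section 2, including (R), the following hold.*

**(a)** *$E(S)=0$ does not imply (D). There is a tanh network with $N=n=2$, and a symmetric source with a $C^\infty$ density, such that $G^{(1)}_{21}\neq0$ at $W=V$. After any sufficiently small ME step, the network no longer computes the function of any scaled solution.*

**(b)** *Let $W$ be separating and $E(Y^{(\nu)})=0$. If $\nu=n$, or more generally if $W^{(\nu+1)},\dots,W^{(n)}$ are monomial, then $G^{(\nu)}$ is diagonal.*

**(c)** *Let the activation functions be $C^3$ and vanish at $0$. Given $V$ and $W$, there are $r,C>0$ such that every source with $E(S)=0$ and $|S|\le r$ satisfies*
$$\|G^{(\nu)}-I\|\le C\,E|S|^2\qquad(\nu=1,\dots,n).$$

**(d)** *For a sigmoidal network, (D) holds for all symmetric sources if and only if $V^{(2)},\dots,V^{(n)}$ are monomial. Otherwise it fails already at $W=V$, for symmetric sources with $C^\infty$ densities supported in arbitrarily small neighbourhoods of $0$.*

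Under the condition in (d), $V^{(1)}X$ has independent components, so $X$ is a linear mixture of componentwise transformed sources.

Part (c) is the rigorous content of the computation in [8, Section 7], whose result amounts to $G^{(\nu)}=I$. Three steps prevent that computation from being exact:

- The inverse of the hidden activation is linearized. The error is small in the *signal*, but it is counted as second order in the *weight perturbation*.
- The matrix called $Q$ there depends on $S$, but it is treated as a constant.
- The output activation is replaced by the identity, although entropy, unlike mutual information, is not invariant under this change.

## 4. PROOF OF THE MAIN THEOREM

All four parts follow from one formula, which is verified in Section 7.

**Lemma 4.1.** *For all weights $W$ and all layers $\nu$,*
$$G^{(\nu)}=I+E\big[\nabla\Phi_\nu(Y^{(\nu)})\,Y^{(\nu)\top}\big].$$

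**Proof of (a).** We take $g^{(1)}=\tanh$ and allow any odd $C^3$ output activation $\gamma$ with $\gamma'>0$. This includes tanh as well as the identity used in the appendix of [8].

The function $\psi=\gamma''/\gamma'$ is odd. Let $L$ be a Lipschitz constant for it on $[-\frac12,\frac12]$, and choose $0<c<\frac12$ with $2Lc^2<1$. For $\gamma=\tanh$ we have $\psi=-2\tanh$, and any $c<\frac12$ will do.

Let $U_1,U_2$ be independent, with a common even $C^\infty$ density supported in $[-c,c]$. Put $R=U_1+U_2$ and
$$X=\begin{pmatrix}\operatorname{artanh}U_1\\ \operatorname{artanh}R\end{pmatrix},\qquad V^{(1)}=I,\qquad V^{(2)}=\begin{pmatrix}1&0\\-1&1\end{pmatrix}.$$
At $W=V$ we have $Y^{(1)}=X$, $Y^{(2)}=U$ and $Z=S=(\gamma(U_1),\gamma(U_2))$. So the separated signals are independent and symmetric both before and after the output activation. Condition (R) holds because $X$ has a continuous, compactly supported density.

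By (2), up to a constant,
$$\Phi_1(x)=\log\tanh'x_1+\log\tanh'x_2+\log\gamma'(\tanh x_1)+\log\gamma'(\tanh x_2-\tanh x_1).$$
Hence
$$\partial_2\Phi_1(X)=-2R+(1-R^2)\psi(U_2).$$
Since $X_1$ is an odd function of $U_1$, only the part of this expression that is odd in $U_1$ contributes to $E[\partial_2\Phi_1(X)X_1]$. That part is $-2U_1(1+U_2\psi(U_2))$. Lemma 4.1 gives
$$G^{(1)}_{21}=-2\,E[U_1\operatorname{artanh}U_1]\,\big(1+E[U_2\psi(U_2)]\big)<0,\tag{3}$$
because $|U_2\psi(U_2)|\le Lc^2<\frac12$.

Thus $V$ is not a local extremum, even with respect to the off-diagonal weights alone. As $V^{(1)}=I$, the number (3) is also the ordinary derivative with respect to $w^{(1)}_{21}$, so the choice of gradient plays no role.

After a small ME step, the second row $(p,q)$ of $W^{(1)}$ has $pq\ne0$. Suppose that the new network agreed with a scaled solution on an open set. Cancelling $\gamma$ and $W^{(2)}$ would give $\tanh(W^{(1)}x)=K\tanh(Mx)$ there, with a matrix $K$ and a monomial matrix $M$. Apply $\partial_1\partial_2$ to the second component. The right side gives $0$. The left side gives $pq\tanh''(px_1+qx_2)$, which vanishes only on a line. This is a contradiction. ∎

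**Proof of (b).** Up to a permutation of its outputs, $T_\nu$ has the form $y\mapsto(t_1(y_1),\dots,t_N(y_N))$ with injective $t_i$. So $Y=Y^{(\nu)}$ inherits independence from $Z$, and $\partial_i\Phi_\nu(y)=(t_i''/t_i')(y_i)$. For $i\neq j$, Lemma 4.1 yields
$$G^{(\nu)}_{ij}=E\big[(t_i''/t_i')(Y_i)\big]\,E[Y_j]=0.\qquad∎$$

For the last two parts, fix $\nu$ and write $Y^{(\nu)}=y(S)$. The map $y$ is a diffeomorphism near $0$ with $y(0)=0$, since the activations vanish at $0$. Lemma 4.1 now reads
$$G^{(\nu)}-I=E f(S),\qquad f(s):=\nabla\Phi_\nu(y(s))\,y(s)^\top,\tag{4}$$
and $f$ does not depend on the law of $S$.

**Proof of (c).** Near $0$ we have $\nabla\Phi_\nu(y(s))=\nabla\Phi_\nu(0)+O(|s|)$ and $y(s)=Dy(0)s+O(|s|^2)$. Hence $f(s)$ is a linear function of $s$ plus $O(|s|^2)$. The linear part has expectation zero. ∎

**Proof of (d).** Suppose that $V^{(2)},\dots,V^{(n)}$ are monomial and $S$ is symmetric. At any scaled solution, $W^{(2)},\dots,W^{(n)}$ are monomial too, and each $Y^{(\nu)}$ arises from $S$ by permutations and odd componentwise maps. It is therefore centred, and (b) applies to every layer.

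Conversely, take $W=V$. Suppose that all $G^{(\nu)}$ are diagonal for all symmetric sources with $C^\infty$ densities supported in some fixed neighbourhood of $0$. Fix $\nu<n$ and a coordinate vector $e_k$. Here $y=T_\nu^{-1}$. The maps $y$ and $\nabla\Phi_\nu$ are odd, so $f$ is even.

For small $t>0$, consider the source $S=\sigma te_k+\varepsilon\xi$. Here $\sigma$ is a fair random sign, and $\xi$ is independent of $\sigma$ and has independent components with an even, compactly supported $C^\infty$ density. Letting $\varepsilon\to0$ in (4) shows that $f(te_k)$ is diagonal.

If a matrix $uv^\top$ is diagonal and $u_i\ne0$, then $v_j=0$ for all $j\ne i$. Therefore $y(te_k)$ lies on a coordinate axis whenever $\nabla\Phi_\nu(y(te_k))\neq0$.

By (2) and Definition 3.1, $\Phi_\nu$ has a strict maximum at $0$. So $t\mapsto\Phi_\nu(y(te_k))$ is not constant on any interval $[0,\tau]$, and the gradient is nonzero along some sequence $t_m\downarrow0$. The union of the axes is a closed cone, so it contains
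$$Dy(0)e_k=\lim_{m\to\infty} y(t_me_k)/t_m .$$

Since $k$ was arbitrary, the invertible matrix $Dy(0)$ is monomial, and so is its inverse $DT_\nu(0)$. The matrix $DT_n(0)$ is diagonal. By (1),
$$DT_\nu(0)=DT_{\nu+1}(0)\,V^{(\nu+1)}\,Dg^{(\nu)}(0).$$
Monomial matrices form a group, so $V^{(\nu+1)}$ is monomial for every $\nu<n$. ∎

## 5. GENERALIZATIONS

We first examine some natural ways to strengthen the positive statements. The notation is that of the proof of (a).

**Freezing the diagonal.** It is suggested in [8] that ME stays at the solution if scaling is forbidden. In our example it then loses independence. We have
$$\partial_1\Phi_1(X)=-2U_1+(1-U_1^2)\big(\psi(U_1)-\psi(U_2)\big).$$
Multiply by $X_2$ and average over the exchange of $U_1$ and $U_2$, which fixes $X_2$. This gives
$$G^{(1)}_{12}=-E\Big[RX_2\Big(1+\tfrac12(U_1-U_2)\big(\psi(U_1)-\psi(U_2)\big)\Big)\Big].\tag{5}$$
It is negative, because $RX_2>0$ almost surely and $2Lc^2<1$.

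Now take an ME step with the diagonal entries of $G^{(1)}$ and $G^{(2)}$ set to zero. By (b), the second layer does not move. The new vector $\tilde U=Y^{(2)}$ is centred by symmetry, and its derivatives in $\eta$ at $0$ are
$$\dot U_1=G^{(1)}_{12}(1-U_1^2)X_2,\qquad \dot U_2=G^{(1)}_{21}(1-R^2)X_1-\dot U_1 .$$
The same averaging gives
$$\frac{d}{d\eta}E[\tilde U_1\tilde U_2]\Big|_{\eta=0}=\tfrac12G^{(1)}_{12}\,E\big[(U_1-U_2)^2RX_2\big]+G^{(1)}_{21}\,E\big[(1-R^2)U_1X_1\big]<0 .$$
So the outputs are dependent for all small $\eta>0$.

**Optimizing the output scale first.** Take $\gamma=\tanh$ and the separating scaled solution $(I,\lambda V^{(2)})$, where $\lambda>0$ solves $2E[\lambda U_1\tanh\lambda U_1]=1$. Then $G^{(2)}=0$, and formula (5) holds with $\psi(u)=-2\lambda\tanh\lambda u$.

Let the support of the $U_i$ shrink to $\{\pm\frac13\}$. Then $\lambda$ stays bounded, and in the limit either $R=0$ or $U_1=U_2$. Hence $G^{(1)}_{12}\to-\frac13\operatorname{artanh}\frac23\ne0$. So (D) can fail even where the output layer is stationary.

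**Centring after the activation.** In (b), the hypothesis $E(Y^{(\nu)})=0$ cannot be replaced by $E(S)=0$. Take one tanh layer with $N=2$ and $V=I$. Let $S_1,S_2$ be identically distributed, bounded away from $\pm1$ and centred, with $m=E[\operatorname{artanh}S_1]\neq0$. A slight symmetric smoothing of the law with mass $\frac13$ at $\frac12$ and mass $\frac23$ at $-\frac14$ will do. At the separating scaled solution $\lambda I$,
$$G^{(1)}_{12}=-2\lambda m\,E[\tanh\lambda X_1]=-2\lambda^2m^2+O(\lambda^4),$$
which is nonzero for small $\lambda>0$. This agrees with [4], where the signals are centred before the activation.

**The error in (c).** For $\gamma=\tanh$, formula (3) gives $|G^{(1)}_{21}|\ge E[U_1^2]\ge\frac12E|S|^2$, however small $c$ is. The quadratic order in (c) is therefore optimal.

**Layers of different sizes.** The proof of (b) involves only $Y^{(\nu)}$ and $T_\nu$. It thus allows arbitrary widths before layer $\nu$, provided that $Y^{(\nu)}$ satisfies (R) in place of $X$. The conclusion then concerns the perturbations $(I+B)W^{(\nu)}$. We do not claim (c) or (d) for such networks.

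## 6. CONCLUSION

Centred sources do not suffice to keep ME at the scaled solutions of a layered mixture. The linear argument works in a layer whose signals are independent and centred, and which is followed by no further mixing. For square sigmoidal networks and arbitrary symmetric sources, it is only in the linear case that every layer behaves in this way.

One classical justification of ME is unaffected. If the outputs are confined to a cube and are uniformly distributed on it, then their entropy is globally maximal, whatever the depth [2], [3]. This is a condition on the whole source distribution. It supports learning the output nonlinearities, as in [11], in preference to freezing diagonal weights.

## 7. APPENDIX: PROOF OF LEMMA 4.1

Write $Y=Y^{(\nu)}$. Replacing $W^{(\nu)}$ by $(I+B)W^{(\nu)}$ with $\|B\|<1$ changes the output to $T_\nu((I+B)Y)$. For a diffeomorphism $T$ one has $H(T(Y))=H(Y)+E\log|\det DT(Y)|$ whenever the terms on the right are finite. So the new output entropy is
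$$H(Y)+\log\det(I+B)+E\,\Phi_\nu\big((I+B)Y\big).$$
Its derivative in $B_{ij}$ at $B=0$ is $\delta_{ij}+E[\partial_i\Phi_\nu(Y)\,Y_j]$, as claimed.

It remains to check finiteness and the interchange of derivative and expectation. If $X$ is bounded, then $\Phi_\nu$ is Lipschitz on a ball containing all values of $(I+B)Y$. Under the second alternative of (R), all layer maps and all functions $\log|g'|$ are Lipschitz. Then $E|Y|<\infty$, and $\Phi_\nu$ is globally Lipschitz by (2).

In both cases $\Phi_\nu((I+B)Y)$ is integrable, and its difference quotients in $B$ are bounded by a constant times $|Y|$. Dominated convergence therefore applies. The same bounds for the layers before $Y$ show that $H(Y)$ differs from $H(X)$ by a finite amount. ∎
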